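\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Linear Convergence and Global Optimality of\\ Functional Newton Updates with Weak Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Functional Spectral-Newton Method (FSNM) fits a rank-$d$ model of a conditional expectation operator by alternating approximate regressions. Its known guarantee is an $O(1/T)$ stationarity rate for the best iterate, assuming nondegenerate factors and a relative accuracy condition on the learner. We prove that relative accuracy alone makes the whole sequence of kernels converge linearly, from every initial point and with no spectral gap, and we determine the exact worst-case rate. We also find the largest sublevel set of the loss from which the limit must be optimal. We then remove the accuracy condition, which trees of bounded size cannot satisfy for smooth singular functions. With each regression computed by boosting, FSNM approaches the globally optimal loss from almost every start, at a gap-free $O(1/T)$ last-iterate rate for small enough tolerances. Given a gap and singular functions of finite variation norm, $N$ trees yield excess loss $O(1/N)$, and this exponent is optimal.
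\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider random variables $X$ and $Y$ whose joint law has a square-integrable density $\kappa$ with respect to $P_X\otimes P_Y$. The map $g\mapsto\mathbb E[g(Y)\mid X=\cdot\,]$ is then a Hilbert--Schmidt operator, and its leading singular functions summarize how $Y$ depends on $X$. \citet{ramos2026} estimate them with FSNM, which fits
\[
 \kappa(x,y)-1\approx\phi(x)^\top\psi(y),\qquad \phi(x),\psi(y)\in\R^d,
\]
by damped Newton steps on one factor at a time. Each step is a regression and is carried out with trees.

Their main convergence result, Theorem~4.3, says that one of the first $T$ population iterates has block-optimality gaps of order $1/T$. It assumes that the second-moment matrices of the factors stay well conditioned and that each regression achieves a fixed relative accuracy. It does not show that the iterates converge, and it gives no bound on the distance to the optimal loss. We therefore ask:
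\begin{quote}
\emph{How fast does FSNM converge when its learner is weak, and can trees of bounded size take it to the global optimum?}
\end{quote}

We obtain three results, all at the population level.
\begin{enumerate}
\item For the same updates, and without the conditioning assumption, the kernels converge linearly to a partial singular expansion (Theorem~\ref{thm:main}). Ties between singular values and loss of rank are allowed. If the two updates reduce their errors by factors $q_\phi,q_\psi<1$, the rate is at most the larger root $\rho$ of
\[
 (\rho-q_\phi)(\rho-q_\psi)=\mu^2(1-q_\phi)(1-q_\psi)\rho ,
\]
where $\mu<1$ is a ratio of singular values determined by the limit. Damped exact regression attains this rate.

\item If the initial excess loss is below $\sigma_d^2-\sigma_{d+1}^2$, the limit is the optimal rank-$d$ kernel. The bound is explicit at every iteration and does not involve $\sigma_1/\sigma_d$. The threshold is sharp (Theorem~\ref{thm:basin}).

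\item Relative accuracy cannot exclude saddle points, and for trees of bounded size it forces singular functions to take finitely many values (Proposition~\ref{prop:limits}). We show that boosting the regression residual gives global optimality with no such condition, using an optimal number of trees up to logarithmic factors (Theorem~\ref{thm:global}).
\end{enumerate}

\subsection{Related work}

\paragraph{Alternating least squares.}
\citet{oseledets2021} find the local rate of \emph{exact} relaxed alternating minimization near a nondegenerate minimizer. It is given by the formula of \citet{young1954}, which is our equation for $\rho$ when $q_\phi=q_\psi$. The formula is thus classical. Our contribution is that it bounds every sequence of relative errors, from every start, whatever the limit. \citet{olikier2023} prove sublinear stationarity rates for related block methods, and linear rates given an accumulation point with positive definite Riemannian Hessian. Passing from an error bound to finite length of the trajectory is a standard step \citep{attouch2013}.

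\paragraph{Inexact eigensolvers.}
\citet{ge2016} prove global linear convergence of an inexact subspace iteration for canonical correlation analysis. They need a gap, and each solve must reduce its squared error by a factor of order $\mathrm{gap}^2/(d\,\mathrm{cond}^2)$, where $\mathrm{gap}$ is the relative gap and $\mathrm{cond}$ is the ratio of the first to the $d$th eigenvalue. Theorems~\ref{thm:main} and~\ref{thm:basin} allow any factor below one. The closest analogue is the sharp estimate for preconditioned eigensolvers of \citet{knyazev2009}, which concerns a different, single-vector iteration. Like them, we use Temple's inequality, and we also use Lehmann's block version of it \citep[Chapter~10]{parlett1998}. Analyses of the noisy power method \citep{hardt2014,balcan2016} require errors that are small in norm. Theorem~\ref{thm:global} adapts their use of principal angles, but only needs the errors to have small correlation with single trees. The determinant potential in its proof was used for subspace estimation by \citet{zhang2016}.

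\paragraph{Boosting and greedy approximation.}
\citet{zozoulenko2026} establish rates for Newton boosting with convex losses. \citet{chapman2026} trains boosted trees on an Eckart--Young loss for canonical correlation analysis. Greedy eigenvalue algorithms were studied by \citet{cances2014}, whose limits need not be the extreme eigenvalue. Our inner loop is the orthogonal greedy algorithm, and our measure of regularity is taken from \citet{barron2008}.

Section~\ref{sec:background} fixes notation, Section~\ref{sec:method} describes the two kinds of update, and Section~\ref{sec:theory} states the results. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

Let $K:L_0^2(P_Y)\to L_0^2(P_X)$ be the conditional expectation operator between the spaces of centered functions. Its kernel is $\kappa-1$. With $(u\otimes v)g=\ip{g}{v}u$, write
\[
 K=\sum_{j\ge1}\sigma_j\,\phi_j^\star\otimes\psi_j^\star,\qquad
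 K_d=\sum_{j\le d}\sigma_j\,\phi_j^\star\otimes\psi_j^\star,\qquad
 \sigma_1\ge\sigma_2\ge\dots\ge0,
\]
padding the singular values with zeros. For operators and matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm, which equals the $L^2$ norm of the kernel. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_1$.

A pair $\phi\in L_0^2(P_X)^d$, $\psi\in L_0^2(P_Y)^d$ represents $M=\sum_{i\le d}\phi_i\otimes\psi_i$, and its loss is
\[
 L(\phi,\psi)=L(M)=\|K-M\|^2-\|K\|^2 .
\]
By the Eckart--Young--Mirsky theorem, the minimum is $L^\star=L(K_d)=-\sum_{j\le d}\sigma_j^2$. Equivalently, we have Ky Fan's inequality: $\|PK\|^2\le\sum_{j\le m}\sigma_j^2$ for each orthogonal projection $P$ of rank at most $m$.

Let $P$ and $Q$ be the orthogonal projections onto the spans of the coordinates of $\phi$ and of $\psi$. Their ranks may be less than $d$. Put
\[
 G^\psi(\phi,\psi)=\|PK-M\|^2,\qquad G^\phi(\phi,\psi)=\|KQ-M\|^2 .
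\]
Since $M=PMQ$,
\begin{equation}\label{eq:gaps}
 L(M)=G^\psi-\|PK\|^2=G^\phi-\|KQ\|^2 .
\end{equation}
Thus minimizing over $\psi$ produces $PK$, and minimizing over $\phi$ produces $KQ$. The quantities $G^\psi$ and $G^\phi$ are the block-optimality gaps of \citet{ramos2026}, written without matrix inverses.

\begin{definition}
A \emph{partial expansion} is an operator $\bar M=\sum_{i\le r}\bar s_i\,\bar u_i\otimes\bar v_i$ with $0\le r\le d$, $\bar s_i>0$, and orthonormal systems $(\bar u_i)$, $(\bar v_i)$ satisfying $K\bar v_i=\bar s_i\bar u_i$ and $K^*\bar u_i=\bar s_i\bar v_i$. Its \emph{spectral ratio} is
\[
 \mu(\bar M)=\max\{\tau/\bar s_i:\ i\le r,\ \tau\text{ a singular value of }K-\bar M,\ 0<\tau<\bar s_i\},
\]
with $\max\emptyset=0$.
\end{definition}

Singular values accumulate only at zero, so $\mu(\bar M)<1$ always. If $\sigma_d>\sigma_{d+1}$, then $\mu(K_d)=\sigma_{d+1}/\sigma_d$.

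\section{Functional Newton updates with weak learners}
\label{sec:method}

Each iteration updates $\psi$ and then $\phi$. We number the half-steps $k=0,1,\dots$, so that $M_{2t}$ is represented by $(\phi_t,\psi_t)$ and $M_{2t+1}$ by $(\phi_t,\psi_{t+1})$. As in \citet{ramos2026}, let $G_t^\psi=G^\psi(\phi_t,\psi_t)$ and $G_t^\phi=G^\phi(\phi_t,\psi_{t+1})$.

\subsection{Updates with relative accuracy}

\begin{definition}\label{def:admissible}
Fix $q_\phi,q_\psi\in[0,1)$. A sequence $(\phi_t,\psi_t)$ is \emph{admissible} if, for every $t$,
\[
 G^\psi(\phi_t,\psi_{t+1})\le q_\psi^2\,G_t^\psi,\qquad
 G^\phi(\phi_{t+1},\psi_{t+1})\le q_\phi^2\,G_t^\phi .
\]
\end{definition}

Theorem~4.3 of \citet{ramos2026} rests on two hypotheses.
\begin{itemize}
\item[(H1)] The second-moment matrices of $\phi_t$ and $\psi_{t+1}$ lie between $\lambda I$ and $\Lambda I$, with $\lambda>0$.
\item[(H2)] The squared $L^2$ distance from $K^*\phi_t$ to the class of vectors of $d$ trees is at most $\lambda(1-\gamma_\psi^2)G_t^\psi$, with $\gamma_\psi\in(0,1]$. The same holds for $K\psi_{t+1}$, with $\gamma_\phi$ and $G_t^\phi$.
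\end{itemize}
As they observe, these imply that the fitted response $\widehat M$ in a $\psi$-step satisfies
\[
 \|\widehat M-PK\|\le(1-\gamma_\psi^2)^{1/2}\|M-PK\| .
\]
The update is $(1-\eta_\psi)M+\eta_\psi\widehat M$ with $\eta_\psi\in(0,1]$. By the triangle inequality, their iterates are admissible with
\[
 q_\psi=1-\eta_\psi+\eta_\psi(1-\gamma_\psi^2)^{1/2},
\]
and likewise for $q_\phi$. So our results on admissible sequences apply under their hypotheses, with the same $q_\phi,q_\psi$. Definition~\ref{def:admissible} places no restriction on the second moments.

\subsection{Boosted updates}

The second kind of update fits trees to residuals. Let $\D$ be a set of unit vectors in $L_0^2(P_Y)$, for example all centered and normalized trees with at most $J$ leaves. Fix such a set in $L_0^2(P_X)$ too, denoted by the same letter. A \emph{weak learner} with parameter $\gamma\in(0,1]$ maps a function $r$ to some $g\in\D$ with
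\[
 |\ip{r}{g}|\ge\gamma\sup_{g'\in\D}|\ip{r}{g'}| .
\]
A least-squares tree, once normalized, has $\gamma=1$. This condition compares the learner only with other trees. It does not require any tree to be close to $r$.

\begin{algorithm}[htbp]
\caption{Boosted $\psi$-step with tolerance $\epsilon>0$}
\label{alg:boost}
\begin{algorithmic}[1]
\State let $u_1,\dots,u_m$ be an orthonormal basis of $\operatorname{span}\{\phi_1,\dots,\phi_d\}$
\State $\W\gets\operatorname{span}\{\psi_1,\dots,\psi_d\}$
\Loop
 \State for each $i$, set $r_i\gets(I-\Pi_\W)K^*u_i$ and apply the weak learner to $r_i$, obtaining $g_i$
 \State if $\max_i|\ip{r_i}{g_i}|\le\epsilon$, exit the loop
 \State \emph{accept} one $g_i$ attaining the maximum, and set $\W\gets\W+\R g_i$
\EndLoop
\State \Return $\phi_i=u_i$ and $\psi_i=\Pi_\W K^*u_i$ for $i\le m$, with the other coordinates zero
\end{algorithmic}
\end{algorithm}

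In Algorithm~\ref{alg:boost}, $\Pi_\W$ is the orthogonal projection onto $\W$. The $\phi$-step is symmetric, and \emph{boosted FSNM} alternates the two, with tolerance $\epsilon_k$ in half-step $k$. This is the undamped Newton step for a whitened factor, with the regression computed by boosting from a warm start. The operator enters only through regressions of $u_i(X)$ on functions of $Y$.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Linear convergence at the exact rate}

For $\mu\in[0,1)$, let $\rho(\mu)$ be the larger root of
\begin{equation}\label{eq:rho}
 (\rho-q_\phi)(\rho-q_\psi)=\mu^2(1-q_\phi)(1-q_\psi)\rho,
\end{equation}
and define
\[
 F_\mu(a,b)=\frac{a+b+2\mu\sqrt{ab}}{1-\mu^2}.
\]
The function $F_\mu$ is symmetric in $(a,b)$ and nondecreasing in $\mu$. The analysis has two parts. The first bounds the loss by $F_\mu$ of the two gaps.

\begin{lemma}[Error bounds]\label{lem:error}
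\leavevmode
\begin{enumerate}
\item[(a)] If a pair has $e=L(M)-L^\star<\sigma_d^2-\sigma_{d+1}^2$, then $e\le F_\mu(G^\psi,G^\phi)$ with $\mu^2=(\sigma_{d+1}^2+e)/\sigma_d^2$.
\item[(b)] Take any sequence of pairs whose two gaps tend to zero. A subsequence of the represented operators converges to a partial expansion. If the whole sequence converges to $\bar M$, then for each $\mu\in(\mu(\bar M),1)$, all but finitely many pairs satisfy
\[
 L(M)-L(\bar M)\le F_\mu(G^\psi,G^\phi).
\]
\end{enumerate}
\end{lemma}

The bound in (b) is one-sided. This allows it to hold at saddle points and at limits of rank less than $d$, near which there may be infinitely many lower critical values.

The second part turns such a bound into a contraction. For the block updated in half-step $k$, let $a_k$ be its gap before the update, $b_k$ its gap afterwards, and $q_k\in\{q_\psi,q_\phi\}$ its accuracy. For $k\ge1$, the two gaps at $M_k$ are $a_k$ and $b_{k-1}$.

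\begin{lemma}[Contraction]\label{lem:contraction}
The root $\rho(\mu)$ is continuous in $(\mu,q_\phi,q_\psi)$ and satisfies
\begin{equation}\label{eq:rhobound}
 \max\{q_\phi,q_\psi\}\le\rho(\mu)\le1-\frac{(1-q_\phi)(1-q_\psi)}{2-q_\phi-q_\psi}\,(1-\mu^2).
\end{equation}
For an admissible sequence and a number $\ell\le\inf_kL(M_k)$, put
\[
 e_k=L(M_k)-\ell,\qquad W_k=e_k-(1-q_k)a_k .
\]
Then $e_{k+1}\le W_k\le e_k$. If $k\ge1$ and $e_k\le F_\mu(a_k,b_{k-1})$, then $W_k\le\rho(\mu)W_{k-1}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $K$, $d$ and $q_\phi,q_\psi\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] For every admissible sequence, $M_k$ converges to a partial expansion $M_\infty$. With $\rho_\infty=\rho(\mu(M_\infty))<1$,
\begin{align*}
 \limsup_{t\to\infty}\|M_{2t}-M_\infty\|^{1/t}&\le\rho_\infty,\\
 \limsup_{t\to\infty}\bigl(L(\phi_t,\psi_t)-L(M_\infty)+G_t^\phi+G_t^\psi\bigr)^{1/t}&\le\rho_\infty^2 .
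\end{align*}
\item[(ii)] If $M_\infty$ has rank $d$, then $(\phi_t,\psi_t)$ converges in $L^2$ to a stationary point, also with root rate at most $\rho_\infty$. The second-moment matrices have positive definite limits.
\item[(iii)] Let $\bar M$ be any partial expansion of rank $d$ with $\mu(\bar M)>0$. FSNM with exact regressions and step sizes $\eta_\phi=1-q_\phi$, $\eta_\psi=1-q_\psi$ has an initial pair for which
\[
 \lim_{t\to\infty}\|M_{2t}-\bar M\|^{1/t}=\rho(\mu(\bar M)).
\]
\end{enumerate}
\end{theorem}

Under (H1) we have $\sigma_d(M_{2t+1})\ge\lambda$, so part (ii) applies. Hence, under the hypotheses of \citet[Theorem~4.3]{ramos2026}, the factors always converge, and the gaps decay geometrically along the whole sequence. Part (iii) shows that no learner of a given relative accuracy is asymptotically worse than plain damping.

\subsection{The basin of the optimum}

The constants hidden in Theorem~\ref{thm:main} depend on the trajectory, which may stay near a saddle point for a long time. Below the lowest nonoptimal critical value they become explicit.

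\begin{theorem}\label{thm:basin}
Suppose that $e_0=L(\phi_0,\psi_0)-L^\star<\sigma_d^2-\sigma_{d+1}^2$, and set $\mu_0=(\sigma_{d+1}^2+e_0)^{1/2}/\sigma_d$. For every admissible sequence and every $t\ge1$,
\[
 \Bigl(1-\frac{\sigma_{d+1}}{\sigma_d}\Bigr)\|M_{2t}-K_d\|^2
 \le L(\phi_t,\psi_t)-L^\star\le\rho(\mu_0)^{2t-1}e_0 .
\]
If $\sigma_d>\sigma_{d+1}$, there is a constant admissible sequence with $e_0=\sigma_d^2-\sigma_{d+1}^2$, so the threshold cannot be raised.
\end{theorem}

As $e_0\to0$, the factor $\rho(\mu_0)$ tends to the exact rate at $K_d$. The next result explains why a global guarantee for trees needs a different hypothesis.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Let $q_\psi>0$ and let $\bar M$ be any partial expansion of rank $d$. From every pair in some nonempty open set, an admissible sequence converges to $\bar M$.
\item[(b)] Suppose the FSNM iterates satisfy (H1) and (H2) for trees with at most $J$ leaves. Then $K$ has $d$ orthonormal right singular functions, with positive singular values, that each take at most $J^d$ values.
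\end{enumerate}
\end{proposition}

In the first experiment of \citet{ramos2026}, the singular functions are sines and cosines. By (b), (H1) and (H2) cannot both hold there, whatever the initial pair and the bound on the tree size.

\subsection{Global optimality with trees of bounded size}

Assume $\sigma_d>0$. If there are ties, fix any leading singular system. Let $\|\cdot\|_\D$ be the variation norm, that is, the gauge of the closed convex hull of $\D\cup(-\D)$. Define
\[
 \omega(\epsilon)=\max_{f\in\{\phi_j^\star,\,\psi_j^\star:\ j\le d\}}\ \inf_g\Bigl\{\sigma_1\|f-g\|+\frac{\epsilon}{\gamma}\|g\|_\D\Bigr\}.
\]
If these $2d$ functions lie in the closed span of the trees, then $\omega(\epsilon)\to0$ as $\epsilon\to0$. On $\R^p$ this holds for every distribution once $J\ge p+1$, because indicators of orthants are then trees. If their variation norms are at most $\nu$, then $\omega(\epsilon)\le\nu\epsilon/\gamma$. For example, stumps on a compact interval give $\|f\|_\D\le\frac12\int|f'|$ for centered $f\in C^1$. So the experiment just mentioned is covered.

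Let $u_1,\dots,u_d$ be an orthonormal basis for the span of the coordinates of $\phi_0$, and let $S_0=(\ip{\phi_i^\star}{u_j})_{i,j\le d}$. We assume that $S_0$ is invertible. This holds almost surely if the coordinates are independent, identically distributed Gaussian elements with injective covariance. The factor $\psi_0$ is arbitrary. Set
\[
 \delta=|\det S_0|,\qquad \bar\omega=\frac{\sigma_d}{4d\,\|S_0^{-1}\|}.
\]

\begin{theorem}\label{thm:global}
Boosted FSNM never increases the loss, and it has the following properties.
\begin{enumerate}
\item[(a)] If $n\ge1$ and $\sum_{k<n}\omega(\epsilon_k)\le\bar\omega$, then
\[
 L(M_n)-L^\star\le\frac{2\sigma_1^2}{n}\log\frac{3}{2\delta}.
\]
With a constant tolerance $\epsilon$ such that $\omega(\epsilon)\le\bar\omega$, at most $\|K_d\|^2/\epsilon^2$ trees are ever accepted, and for every $T\ge1$,
\[
 L(\phi_T,\psi_T)-L^\star\le\sigma_1^2\log\frac{3}{2\delta}\cdot\max\Bigl\{\frac1T,\ \frac{4\,\omega(\epsilon)}{\bar\omega}\Bigr\}.
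\]
\item[(b)] Suppose that $\sigma_d>\sigma_{d+1}$ and that the $2d$ leading singular functions have variation norm at most $\nu$. Take $\beta\in(\sigma_{d+1}^2/\sigma_d^2,1)$ and $\epsilon_k=\epsilon_0\beta^k$ with $0<\epsilon_0\le\gamma(1-\beta)\bar\omega/\nu$. If $N_n$ trees are accepted in the first $n$ half-steps, then
\[
 L(M_n)-L^\star=O(\beta^n),\qquad N_n=O(\beta^{-n}).
\]
Thus $O(N)$ trees suffice for excess loss $1/N$.
\item[(c)] For each $J\ge2$ there are a law satisfying the hypotheses of (b) with $d=1$, and a constant $c>0$, with the following property. If $\psi$ is a linear combination of $N\ge2$ trees with at most $J$ leaves, then $L(\phi,\psi)-L^\star\ge c/(N\log^4N)$ for every $\phi$.
\end{enumerate}
\end{theorem}

Part (a) uses no gap, no relative accuracy and no conditioning assumption on the iterates. It also gives a statement that needs no tuning: if the trees span dense subspaces, the loss tends to $L^\star$ as $T\to\infty$ and $\epsilon\to0$ in any manner.

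\section{Conclusion}

Relative accuracy is enough for linear convergence of FSNM, and its worst case is the damped exact iteration. It guarantees optimality below a sharp loss threshold, but not above it. Boosting the residuals gives a global guarantee with trees of bounded size.

The results concern population regressions and do not track sampling error. Theorem~\ref{thm:global} changes how each regression is fitted, and the tolerances in its part (b) depend on quantities that are usually unknown. We have not run experiments.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Write $a=G^\psi$, $b=G^\phi$, $H=KK^*$, and
\[
 B=PK(I-Q)=(PK-M)(I-Q),\qquad C=(I-P)KQ=(I-P)(KQ-M).
\]
Then $\|B\|^2\le a$ and $\|C\|^2\le b$. Take a singular value decomposition $PK=\sum_is_i\,u_i\otimes v_i$ with $s_1\ge\dots\ge s_d\ge0$. We use the vectors $u_i,v_i$ only when $s_i>0$.

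For such $i$ we have $Pu_i=u_i$, $K^*u_i=s_iv_i$ and $PKv_i=s_iu_i$. Hence $z_i:=(I-P)Kv_i$ satisfies
\begin{equation}\label{eq:res}
 Kv_i-s_iu_i=z_i,\qquad Hu_i-s_i^2u_i=s_iz_i,\qquad Pz_i=0 .
\end{equation}
Splitting $v_i=Qv_i+(I-Q)v_i$ and using $(I-Q)v_i=B^*u_i/s_i$ gives
\begin{equation}\label{eq:z}
 z_i=Cv_i+s_i^{-1}(K-PK)B^*u_i,\qquad
 \sum_i\|Cv_i\|^2\le b,\qquad\sum_i\|B^*u_i\|^2\le a .
\end{equation}
We also use the identity
\begin{equation}\label{eq:F}
 a+\frac{(\sqrt b+\mu\sqrt a)^2}{1-\mu^2}=F_\mu(a,b).
\end{equation}

\paragraph{Part (a).}
Let $\sigma=\sigma_{d+1}$ and $h=\sum_{j\le d}\sigma_j^2-\|PK\|^2$. By \eqref{eq:gaps}, $e=h+a$. Ky Fan's inequality with $m=d-1$ gives $s_d^2\ge\sigma_d^2-h$. With $m=d+1$, applied to $P+u\otimes u$ for a unit vector $u$ with $Pu=0$, it gives $\|K^*u\|^2\le\sigma^2+h$. Since $h\le e$,
\begin{equation}\label{eq:ky}
 n_i:=s_i^2-\sigma^2\ge\sigma_d^2(1-\mu^2)>0,\qquad
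 \frac{s_i^2}{n_i}\le\frac{\sigma_d^2-e}{\sigma_d^2-e-\sigma^2}\le\frac1{1-\mu^2},\qquad
 \|K-PK\|_\op\le\mu\sigma_d .
\end{equation}

Let $H'=H-\sigma^2I$. Its quadratic form is not positive definite on any subspace of dimension $d+1$, and $\ip{u_j}{H'u_i}=n_i\delta_{ij}$. For any $f$, the vector
\[
 f'=f-\sum_i\frac{\ip{f}{H'u_i}}{n_i}\,u_i
\]
is $H'$-orthogonal to all the $u_i$. Therefore $\ip{f'}{H'f'}\le0$, which says that $\ip{f}{H'f}\le\sum_i\ip{f}{H'u_i}^2/n_i$. Sum this over $f=\phi_1^\star,\dots,\phi_d^\star$. By Bessel's inequality and \eqref{eq:res},
\[
 \sum_{j\le d}(\sigma_j^2-\sigma^2)\le\sum_i\frac{\|H'u_i\|^2}{n_i}=\sum_in_i+\sum_i\frac{s_i^2\|z_i\|^2}{n_i}.
\]
Thus $h\le\sum_is_i^2\|z_i\|^2/n_i$. Now \eqref{eq:z}, \eqref{eq:ky} and Minkowski's inequality give
\[
 \sqrt h\le\frac{\sqrt b+\mu\sqrt a}{\sqrt{1-\mu^2}} .
\]
The claim follows from \eqref{eq:F}.

\paragraph{Part (b): compactness.}
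We suppress the sequence index. Pass to a subsequence on which each $s_i$ has a limit $\bar s_i$, and let $r$ be the number of positive limits. For $i\le r$, \eqref{eq:z} gives $\|z_i\|=O(\sqrt a+\sqrt b)\to0$.

Since $K$ is compact, we may assume that $Kv_i$ converges. By \eqref{eq:res}, $u_i$ then converges to some $\bar u_i$, and $v_i=K^*u_i/s_i$ converges to some $\bar v_i$. The limits are orthonormal and satisfy $K\bar v_i=\bar s_i\bar u_i$ and $K^*\bar u_i=\bar s_i\bar v_i$. So $PK$ converges to the partial expansion $\bar M=\sum_{i\le r}\bar s_i\bar u_i\otimes\bar v_i$. The same is true of $M$, because $a\to0$.

\paragraph{Part (b): the bound.}
If the bound failed infinitely often, it would fail along a subsequence with all the convergences above. So we may assume them. Put $R=K-\bar M$ and $\bar\mu=\mu(\bar M)$, and let $\bar P$ project onto the span of the $\bar u_i$. Then $\bar P$ commutes with $H$, $(I-\bar P)R=R$, and $(I-\bar P)H=RR^*$.

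Fix $i\le r$. Let $\Pi_i$ be the spectral projection of $H$ for the interval $[0,\bar s_i^2)$. On its range the spectrum of $H$ is bounded away from $\bar s_i^2$, so
\[
 \Theta_i=\bar s_i(\bar s_i^2-H)^{-1/2}\Pi_i
\]
is a fixed bounded operator. Far enough along the sequence, \eqref{eq:res} gives $\Pi_iu_i=-s_i(s_i^2-H)^{-1}\Pi_iz_i$. Discarding the spectrum in $[\bar s_i^2,\infty)$ and using $s_i\to\bar s_i$, we get
\begin{equation}\label{eq:temple}
 \bar s_i^2-s_i^2=\ip{u_i}{(\bar s_i^2-H)u_i}
 \le\ip{\Pi_iu_i}{(\bar s_i^2-H)\Pi_iu_i}
 \le(1+o(1))\|\Theta_iz_i\|^2 .
\end{equation}

For $j\le r$ we have $z_i\perp u_j$ and $u_j\to\bar u_j$, so $\|\bar Pz_i\|=o(1)\|z_i\|$. Also $K-PK\to R$. Hence \eqref{eq:z} becomes
\[
 z_i=(I-\bar P)Cv_i+\bar s_i^{-1}RB^*u_i+o(\sqrt a+\sqrt b).
\]
By the definition of $\bar\mu$, the spectrum of $RR^*$ below $\bar s_i^2$ lies in $[0,\bar\mu^2\bar s_i^2]$. Therefore
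\[
 \|\Theta_i(I-\bar P)\|_\op\le\frac1{\sqrt{1-\bar\mu^2}},\qquad
 \|\Theta_iR\|_\op\le\frac{\bar\mu\,\bar s_i}{\sqrt{1-\bar\mu^2}} .
\]
Insert these bounds in \eqref{eq:temple} and sum over $i\le r$. Minkowski's inequality yields
\[
 \|\bar M\|^2-\|PK\|^2\le\sum_{i\le r}(\bar s_i^2-s_i^2)\le\frac{(\sqrt b+\bar\mu\sqrt a)^2}{1-\bar\mu^2}+o(a+b).
\]
Since $L(\bar M)=-\|\bar M\|^2$, equations \eqref{eq:gaps} and \eqref{eq:F} give $L(M)-L(\bar M)\le F_{\bar\mu}(a,b)+o(a+b)$. For $\mu>\bar\mu$, the difference $F_\mu-F_{\bar\mu}$ is at least a positive constant times $a+b$, so it absorbs the remainder.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $p(\rho)$ be the left side of \eqref{eq:rho} minus the right side. This is a monic quadratic with
\[
 p(\max\{q_\phi,q_\psi\})\le0<p(1)=(1-q_\phi)(1-q_\psi)(1-\mu^2).
\]
So its larger root $\rho=\rho(\mu)$ lies in $[\max\{q_\phi,q_\psi\},1)$ and is continuous in the parameters. Convexity gives $p(1)\le p'(1)(1-\rho)$, and $p'(1)\le2-q_\phi-q_\psi$. This proves \eqref{eq:rhobound}.

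By \eqref{eq:gaps} and admissibility,
\begin{equation}\label{eq:descent}
 e_{k+1}=e_k-a_k+b_k,\qquad b_k\le q_k^2a_k .
\end{equation}
Hence $e_{k+1}\le W_k\le e_k$.

For the contraction, write $q=q_k$ and $q'=q_{k-1}$. We may assume that both are positive: the sequence remains admissible when they are increased, and the conclusion passes to the limit. Put
\[
 c_1=\frac{1-q}{1-\rho}\ge1,\qquad c_2=\frac{\rho(1-q')}{q'(1-\rho)}\ge1 .
\]
By \eqref{eq:rho},
\[
 \Bigl(1-\frac1{c_1}\Bigr)\Bigl(1-\frac1{c_2}\Bigr)=\frac{\rho-q}{1-q}\cdot\frac{\rho-q'}{\rho(1-q')}=\mu^2 .
\]
It follows that $(1-\mu^2)c_1-1=(c_1-1)/c_2$ and $(1-\mu^2)c_2-1=(c_2-1)/c_1$. These two numbers are nonnegative with product $\mu^2$. The inequality of arithmetic and geometric means therefore gives $F_\mu(a,b)\le c_1a+c_2b$.

The hypothesis on $e_k$ now implies
\[
 (1-\rho)e_k\le(1-q)a_k+\rho\,\frac{1-q'}{q'}\,b_{k-1}.
\]
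Rearranging, and using \eqref{eq:descent} at index $k-1$,
\[
 W_k\le\rho\Bigl(e_k+\frac{1-q'}{q'}b_{k-1}\Bigr)
 =\rho\Bigl(e_{k-1}-a_{k-1}+\frac{b_{k-1}}{q'}\Bigr)\le\rho\,W_{k-1}.\qedhere
\]
\end{proof}

\subsection{Proofs for updates with relative accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Apply Lemma~\ref{lem:contraction} with $\ell=L^\star$. Since $e_k\le e_0$, Lemma~\ref{lem:error}(a) gives $e_k\le F_{\mu_0}(a_k,b_{k-1})$ for all $k\ge1$. Thus
\[
 e_{2t}\le W_{2t-1}\le\rho(\mu_0)^{2t-1}W_0\le\rho(\mu_0)^{2t-1}e_0 .
\]

For the left inequality, let $R=K-K_d$ and $\mu_\star=\sigma_{d+1}/\sigma_d$. Every $M$ of rank at most $d$ satisfies
\[
 L(M)-L^\star=\|M-K_d\|^2-2\ip{M-K_d}{R}.
\]
If $\mu_\star=0$, then $R=0$. Otherwise $K_d$ is a best rank-$d$ approximation of $K_d+R/\mu_\star$. Expanding $\|M-K_d-R/\mu_\star\|^2\ge\|R/\mu_\star\|^2$ gives $2\ip{M-K_d}{R}\le\mu_\star\|M-K_d\|^2$, as required.

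For sharpness, take the coordinates $\sqrt{\sigma_j}\,\phi_j^\star$ and $\sqrt{\sigma_j}\,\psi_j^\star$ with $j\in\{1,\dots,d-1,d+1\}$. Both gaps vanish, and the excess loss is $\sigma_d^2-\sigma_{d+1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\leavevmode
\paragraph{Step 1: an eventual error bound.}
By \eqref{eq:descent}, the loss decreases to a limit $\ell\ge L^\star$. Define $e_k$ with this $\ell$. Then $(1-q_k^2)a_k\le e_k-e_{k+1}\to0$, so both gaps tend to zero.

We claim that, for some $\mu<1$, the bound $e_k\le F_\mu(a_k,b_{k-1})$ holds for all large $k$. If not, there are indices $k_n\to\infty$ at which it fails for $\mu=1-1/n$. By Lemma~\ref{lem:error}(b), a subsequence of $(M_{k_n})$ converges to a partial expansion $\bar M$, and $L(\bar M)=\ell$. The same lemma gives the bound eventually along this subsequence, with a fixed $\mu<1$. This contradicts the monotonicity of $F_\mu$ in $\mu$.

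\paragraph{Step 2: convergence and rate.}
Increase $\mu$ if necessary so that $\mu>0$. Lemma~\ref{lem:contraction} gives $e_k=O(\rho(\mu)^k)$, and hence $a_k\le e_k/(1-q_k^2)=O(\rho(\mu)^k)$. The operators $M_k$ and $M_{k+1}$ are at distances $\sqrt{a_k}$ and $\sqrt{b_k}$ from the same block minimizer. So
\begin{equation}\label{eq:steps}
 \|M_{k+1}-M_k\|\le2\sqrt{a_k}=O(\rho(\mu)^{k/2}).
\end{equation}
Therefore $M_k$ converges, and by Lemma~\ref{lem:error}(b) its limit $M_\infty$ is a partial expansion.

Now apply that lemma to the whole sequence. The error bound, and with it every estimate in this step, holds for each $\mu\in(\mu(M_\infty),1)$. Taking $k=2t$ and letting $\mu\downarrow\mu(M_\infty)$ proves (i).

\paragraph{Step 3: the factors.}
Suppose $M_\infty$ has rank $d$. Then $\sigma_d(M_k)\ge s>0$ for all large $k$. Regard the factors as maps $\Phi_t,\Psi_t$ from $\R^d$ into $L^2$, so that $M_{2t}=\Phi_t\Psi_t^*$. For large $t$ both maps are injective.

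Given $c\in\R^d$, let $f=\Phi_t(\Phi_t^*\Phi_t)^{-1}c$. This vector lies in the range of $M_{2t}$, and it satisfies $M_{2t}^*f=\Psi_tc$ and $M_{2t+1}^*f=\Psi_{t+1}c$. Thus $\|\Psi_tc\|\ge s\|f\|$, and
\[
 \|(\Psi_{t+1}-\Psi_t)c\|\le s^{-1}\|M_{2t+1}-M_{2t}\|\,\|\Psi_tc\| .
\]
The coefficients on the right are summable by \eqref{eq:steps}. So, for large $t$, $\|\Psi_tc\|$ stays between two fixed positive multiples of $|c|$. It follows that $\Psi_t$ converges to an injective map, with the rate in \eqref{eq:steps}. The argument for $\Phi_t$ is the same. The limiting pair spans the ranges of $M_\infty$ and $M_\infty^*$, so both of its gaps vanish and it is stationary. This proves (ii).

\paragraph{Step 4: attainment.}
Write $\mu=\mu(\bar M)=\tau/s$ with $s=\bar s_i$. Let $(\tau,u',v')$ be a corresponding singular triplet of $K-\bar M$. It is also a singular triplet of $K$, with $u'$ and $v'$ orthogonal to all the $\bar u_j$ and $\bar v_j$, respectively.

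For $j\ne i$, start the $j$th coordinates at $\sqrt{\bar s_j}\,\bar u_j$ and $\sqrt{\bar s_j}\,\bar v_j$. Give the $i$th coordinates the form
\[
 x_t(\bar u_i+\alpha_tu'),\qquad y_t(\bar v_i+\theta_tv'),
\]
with $x_0=y_0=\sqrt s$ and small $\alpha_0=\theta_0>0$. The second-moment matrices are diagonal, so the coordinates $j\ne i$ never move and this form is preserved. The $\psi$-step reads
\[
 y_{t+1}=q_\psi y_t+\frac{(1-q_\psi)s}{x_t(1+\alpha_t^2)},\qquad
 \theta_{t+1}=w_t\theta_t+(1-w_t)\mu\alpha_t,\qquad w_t=\frac{q_\psi y_t}{y_{t+1}} .
\]
Symmetrically, $\alpha_{t+1}=w_t'\alpha_t+(1-w_t')\mu\theta_{t+1}$ with $w'_t=q_\phi x_t/x_{t+1}$. All of $x_t,y_t,\alpha_t,\theta_t$ stay positive.

The $i$th coordinates follow the rank-one iteration for $s\,\bar u_i\otimes\bar v_i+\tau\,u'\otimes v'$. The proofs of Theorem~\ref{thm:basin} and of part (i) apply to any Hilbert--Schmidt operator. So, for small $\alpha_0$, this iteration converges to $s\,\bar u_i\otimes\bar v_i$ along all half-steps. Hence $x_ty_t\to s$, $x_ty_{t+1}\to s$ and $\alpha_t,\theta_t\to0$. This gives $w_t\to q_\psi$ and $w_t'\to q_\phi$.

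Thus $(\alpha_t,\theta_t)$ is propagated by nonnegative $2\times2$ matrices that converge. By \eqref{eq:rho}, their limit has eigenvalue $\rho=\rho(\mu)$ with eigenvector $(\rho-q_\psi,(1-q_\psi)\mu)$, whose entries are positive because $\mu>0$. For any $\rho'\in(0,\rho)$, all late matrices map this vector to one that is entrywise at least $\rho'$ times as large. So $\liminf\alpha_t^{1/t}\ge\rho$. Finally, $\|M_{2t}-\bar M\|\ge x_ty_t\alpha_t$, and together with (i) this proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Let $\bar\phi=(\bar u_i)_i$ and $\bar\psi=(\bar s_i\bar v_i)_i$. Then $G^\psi(\bar\phi,\bar\psi)=0$ and $G^\psi(\bar\phi,0)=\|\bar M\|^2>0$. The projection $P$ is continuous near $\bar\phi$. So $\psi_1=\bar\psi$ is an admissible update for every $(\phi_0,\psi_0)$ near $(\bar\phi,0)$. An exact $\phi$-step then produces $\bar M$, where both gaps vanish, and the sequence can remain there.

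(b) By (H1) and Theorem~\ref{thm:main}(ii), $\phi_t$ converges to some $\phi_\infty$, and $M_\infty$ has rank $d$. The $d$ functions $K^*\phi_{\infty,i}$ span the same space as the right singular functions $\bar v_i$ of $M_\infty$. By (H2) and $G_t^\psi\to0$, each $K^*\phi_{\infty,i}$ is an $L^2$ limit of functions with at most $J$ values.

Choose a subsequence that converges almost everywhere and whose lists of values converge in $[-\infty,\infty]^J$. This shows that the limit takes at most $J$ values almost everywhere. A linear combination of $d$ such functions takes at most $J^d$ values.
\end{proof}

\subsection{Proof for boosted updates}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $e_k=L(M_k)-L^\star$, $\omega_k=\omega(\epsilon_k)$ and $\mu_\star=\sigma_{d+1}/\sigma_d\le1$. We describe a $\psi$-step; the $\phi$-step is obtained by exchanging $K$ and $K^*$.

\paragraph{Step 1: descent and termination.}
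The operator $PK\Pi_\W$ has rank at most $d$, and its loss is $-\|PK\Pi_\W\|^2$. At the start of the loop it equals $PKQ$. Its loss is then at most $L(M_k)$, because $M_k=PM_kQ$.

Accepting $g_i$ adds to $\W$ the unit direction $\tilde g=(I-\Pi_\W)g_i/\|(I-\Pi_\W)g_i\|$, and
\[
 |\ip{K^*u_i}{\tilde g}|\ge|\ip{r_i}{g_i}|>\epsilon_k .
\]
So each accepted tree lowers the loss by more than $\epsilon_k^2$. The loop therefore stops, $e_{k+1}\le e_k$, and at most $(e_k-e_{k+1})/\epsilon_k^2$ trees are accepted. The first loop starts at a loss of at most zero. With constant tolerance, the total number of accepted trees is thus at most $\|K_d\|^2/\epsilon^2$.

\paragraph{Step 2: the overlap after one half-step.}
Let $U_\star,V_\star$ be the isometries from $\R^d$ whose columns are the leading singular functions, and let $\Sigma_\star=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Let $U$ have columns $u_i$. Suppose that the overlap $S_k=U_\star^*U$ is an invertible $d\times d$ matrix, and put
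\[
 \Gamma_k=\|S_k^{-1}\|,\qquad\xi_k=\frac{d\,\omega_k\Gamma_k}{\sigma_d}.
\]
Suppose also that $\xi_k<1$.

At exit, $\|r_i\|\le\sigma_1$ and $\sup_{g\in\D}|\ip{r_i}{g}|\le\epsilon_k/\gamma$. By the definition of $\omega$, every entry $\ip{\psi_j^\star}{r_i}$ of the matrix $E=V_\star^*(I-\Pi_\W)K^*U$ has absolute value at most $\omega_k$. So $D=ES_k^{-1}\Sigma_\star^{-1}$ satisfies
\[
 \|D\|_1\le\|E\|\,\|S_k^{-1}\|/\sigma_d\le\xi_k .
\]
The new factor is $\Psi=\Pi_\W K^*U$, and
\[
 V_\star^*\Psi=\Sigma_\star S_k-E=(I-D)\Sigma_\star S_k
\]
is invertible. We can therefore write $\Psi=V'A$, where $A$ is invertible and the columns of $V'$ are the orthonormal basis used in the next half-step. The next overlap $S_{k+1}=V_\star^*V'$ is invertible and satisfies
\begin{equation}\label{eq:overlap}
 S_{k+1}A=(I-D)\Sigma_\star S_k .
\end{equation}

\paragraph{Step 3: the overlap stays invertible.}
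Write $US_k^{-1}=U_\star+Z$, so that $U_\star^*Z=0$ and $\Gamma_k^2=d+\|Z\|^2$. In the decomposition
\[
 K^*US_k^{-1}\Sigma_\star^{-1}=V_\star+K^*Z\Sigma_\star^{-1},
\]
the two terms are orthogonal, and the second has norm at most $\mu_\star\|Z\|$. By \eqref{eq:overlap},
\[
 V'S_{k+1}^{-1}=\Pi_\W K^*US_k^{-1}\Sigma_\star^{-1}(I-D)^{-1}.
\]
Since $\Pi_\W$ is a contraction,
\begin{equation}\label{eq:gamma}
 \Gamma_{k+1}^2\le\frac{d+\mu_\star^2(\Gamma_k^2-d)}{(1-\xi_k)^2}.
\end{equation}
In particular, $1/\Gamma_{k+1}\ge(1-\xi_k)/\Gamma_k=1/\Gamma_k-d\omega_k/\sigma_d$.

Assume now that $\sum_{k<n}\omega_k\le\bar\omega$, that is, $\sum_{k<n}d\omega_k/\sigma_d\le1/(4\Gamma_0)$. By induction, the suppositions of Step~2 hold for all $k<n$, and
\begin{equation}\label{eq:budget}
 \Gamma_k\le\tfrac43\Gamma_0\quad(k\le n),\qquad\sum_{k<n}\xi_k\le\tfrac13 .
\end{equation}

\paragraph{Step 4: the determinant controls the excess loss.}
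The operator $M_{k+1}=U\Psi^*=PK\Pi_\W$ has the same nonzero singular values $t_j$ as $A$. They satisfy $0<t_j\le\sigma_j$, and $L(M_{k+1})=-\sum_jt_j^2$. Using $1-x\le\log(1/x)$,
\[
 e_{k+1}=\sum_{j\le d}(\sigma_j^2-t_j^2)\le\sigma_1^2\sum_{j\le d}\log\frac{\sigma_j^2}{t_j^2}=2\sigma_1^2\log\frac{\det\Sigma_\star}{|\det A|}.
\]
Weyl's inequality $\sigma_j(I-D)\ge1-\sigma_{d+1-j}(D)$ gives $|\det(I-D)|\ge1-\|D\|_1\ge1-\xi_k$. Taking determinants in \eqref{eq:overlap}, we obtain
\begin{equation}\label{eq:det}
 e_{k+1}\le2\sigma_1^2\log\frac{|\det S_{k+1}|}{(1-\xi_k)\,|\det S_k|}.
\end{equation}
Sum over $k<n$. We have $|\det S_n|\le1$, and \eqref{eq:budget} gives $\prod_{k<n}(1-\xi_k)\ge2/3$. Since $e_k$ is nonincreasing,
\[
 n\,e_n\le2\sigma_1^2\log\frac3{2\delta}.
\]
This is the first bound in (a). For constant tolerance, set $x=\bar\omega/\omega(\epsilon)\ge1$ and apply it with $n=\min\{2T,\lfloor x\rfloor\}\ge\min\{2T,x/2\}$. The second bound follows from $e_{2T}\le e_n$.

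\paragraph{Step 5: the rate with a gap.}
In (b) we have $\omega_k\le\nu\epsilon_0\beta^k/\gamma$, so $\sum_k\omega_k\le\bar\omega$. Thus \eqref{eq:budget} holds for every $n$, and $\xi_k=O(\beta^k)$. Let $\zeta_k=\Gamma_k^2-d$. Since $(1-\xi)^{-2}\le1+4\xi$ on $[0,1/3]$, inequality \eqref{eq:gamma} gives
\[
 \zeta_{k+1}\le\mu_\star^2\zeta_k+4\Gamma_k^2\xi_k .
\]
As $\beta>\mu_\star^2$, it follows that $\zeta_k=O(\beta^k)$.

Next, $|\det S_k|^{-2}=\det(I+Z^*Z)\le\exp(\zeta_k)$. So \eqref{eq:det} yields
\[
 e_{k+1}\le\sigma_1^2\zeta_k-2\sigma_1^2\log(1-\xi_k)=O(\beta^k).
\]
By Step~1, half-step $k$ accepts at most $e_k/\epsilon_k^2=O(\beta^{-k})$ trees. Summing over $k<n$ proves (b).

\paragraph{Step 6: the lower bound.}
Let $P_X$ be uniform on $\{-1,1\}$ and $P_Y$ uniform on $\{-1,1\}^{\mathbb N}$, with trees that split on single coordinates. Take $c_j$ proportional to $1/(j\log^2(j+1))$, normalized so that $\sum_jc_j^2=1$. Define
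\[
 f(y)=\sum_jc_jy_j,\qquad\sigma_1=\Bigl(\sum_jc_j\Bigr)^{-1},\qquad\kappa(x,y)=1+\sigma_1xf(y).
\]
Then $\kappa\ge0$ defines a joint law with the given marginals, and $K$ has rank one. The functions $x$ and $y_j$ are normalized stumps, so both singular functions have finite variation norm.

A linear combination $\psi$ of $N$ trees with at most $J$ leaves depends on a set $\mathcal I$ of at most $(J-1)N$ coordinates. For $j\notin\mathcal I$, the functions $xy_j$ are orthonormal and orthogonal to $\phi(x)\psi(y)$. Hence
\[
 L(\phi,\psi)-L^\star=\|K-M\|^2\ge\sigma_1^2\sum_{j\notin\mathcal I}c_j^2\ge\sigma_1^2\sum_{j>(J-1)N}c_j^2\ge\frac{c}{N\log^4N},
\]
with $c>0$ depending only on $J$. This proves (c).
\end{proof}

\end{document}
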